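# Re-measured Neural Operators: Minimax Rates for Every Local Functional at Every Operator Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators are often used to estimate scalar summaries of physical fields, such as energy or time above a threshold. The debiased estimator DOPE gives root-$n$ inference if the summary is smooth and the operator error is $o(n^{-1/4})$. Exact time above a threshold is not smooth, and general Lipschitz operators cannot be learned at any algebraic rate. We determine how much accuracy is needed when the analyst may choose where to measure. We make three contributions. (1) For every local functional $\int\phi(u(x))\,d\mu(x)$ with bounded measurable $\phi$ on a compact range, every operator error $\epsilon$ and every measurement budget $N$, we give an explicit formula for the minimax risk over all adaptive designs. It assumes a bounded density of field values and is sharp up to constants that do not depend on $\phi$, $\epsilon$ or $N$. (2) For fixed $\epsilon$, root-$N$ estimation is possible exactly on the Besov class $B^1_{1,1}$. For time above a threshold, the risk is $N^{-1/2}\log(1+\epsilon^{2/3}\sqrt N)$. (3) For smooth functionals and a known design, $o(n)$ extra measurements make DOPE exactly unbiased and give it its oracle limit law, however slowly the operator converges.

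## 1 Introduction

A neural operator $\hat S$ approximates the map $S_0$ from the input of a physical system to its solution. Hess, Frauen, Kilbertus and Feuerriegel (2026) combine $\hat S$ with noisy point measurements to estimate a population summary $\theta=\mathbb E[g(S_0(A))]$. Their estimator, DOPE, reduces the bias from first to second order in the operator error.

In this paper, ***we ask how accurate the neural operator has to be, for each summary and each measurement budget.***

**Examples.** Many summaries are *local*, meaning that $g(u)=\int\phi(u(x))\,d\mu(x)$. ① For time above a threshold or within a range, $\phi$ is an indicator. ② For excess exposure, $\phi(u)=(u-c)_+$. ③ For energy and accumulated cost, $\phi$ is a square or another loss.

*Why first-order debiasing is not enough:* The remaining bias is negligible only for a very accurate operator. No algebraic learning rate holds uniformly over Lipschitz or Hölder operators (Adcock et al., 2025; Liu, 2026). A better estimator cannot repair this while the number of measurements per trajectory stays bounded (Proposition 4.1).

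We therefore optimize the measurements together with the estimator. Our procedure, ROPE (*re-measured operator estimator*), decides at each value and resolution whether to trust the operator. It then estimates what first-order debiasing misses, by measuring a few sites many times.

**Contributions.**

① We find the minimax risk for each individual local functional as an explicit function of the budget and the operator error, with no logarithmic gap (Theorem 4.3).

② We derive the accuracy needed for root-$N$ estimation (Corollary 5.1). None is needed on $B^1_{1,1}$. The worst Lipschitz $\phi$ needs $\epsilon=O(N^{-1/2})$, and time above a threshold needs $\epsilon=O(N^{-3/4})$.

③ We remove the $n^{-1/4}$ condition from the central limit theorem for DOPE at vanishing relative cost, including for nonlocal functionals (Theorem 4.4).

## 2 Related Work

• **Limits of debiasing.** When only error bounds on black-box nuisances are known, first-order debiasing is optimal for many targets (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). We adopt their black-box viewpoint. ⇒ *Those results take the sampling scheme as given, whereas we optimize over it.*

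• **Nested simulation.** Without an operator, our target is a nested expectation (Gordy and Juneja, 2010). For thresholds, Giles and Haji-Ali (2019) attain error $N^{-1/2}\log N$ by adaptive multilevel sampling, building on Broadie et al. (2011). Lee and Valiant (2021) give matching bounds for fully adaptive sampling of coins with a gap. Wang et al. (2022) study means, quantiles and maxima. Our first lower bound uses their $W_\infty$ argument, but we do not use their bounds for quantiles. Three recent preprints, whose results we have not been able to examine, concern optimal or adaptive nested estimation (Dewasurendra, 2026a,b; arXiv:2612.50848). Our special case $\epsilon=\infty$ may overlap with them. ⇒ *We know of no earlier result giving the sharp dependence on the accuracy of a surrogate.*

• **Tools.** Randomized telescoping is due to McLeish (2011), Rhee and Glynn (2015), and Blanchet and Glynn (2015). We also use median of means, Russian roulette, moment matching, Peetre's $K$-functional and the three-lattice trick for dyadic intervals. Our trust rule is modeled on the adaptive partitions of Birman and Solomyak (1967).

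## 3 Problem Formulation

• **Setup.** Inputs $A$ lie in a Banach space of dimension at least two. Fields are real functions on a domain with a probability measure $\mu$. The operator $\hat S$ is trained on separate data and treated as fixed. A *site* is a pair $(A,X)$, with $X\sim\mu$ independent of $A$. We write
$$U=S_0(A)(X),\qquad V=\hat S(A)(X),\qquad \Delta=U-V.$$

**Assumption 3.1.** Fix $B\ge1$. For $\epsilon\in(0,\infty]$, the model $\mathcal P(\epsilon)$ consists of all input laws, operators $S_0,\hat S$ and noise laws such that:

1. Each measurement at $(a,x)$ is an independent draw with mean $S_0(a)(x)$ and variance at most $1$. Its law is otherwise unknown and may depend on $(a,x)$.
2. $U$ has a density bounded by $B$.
3. $\mathbb E\Delta^2\le\epsilon^2$.

No smoothness in $a$ or $x$ is assumed. The value $\epsilon=\infty$ means that nothing is assumed about $\hat S$.

• **Measurements.** A *procedure* knows $\hat S$ and $\epsilon$. It fixes any finite $n$ and receives $n$ i.i.d. inputs for free. It then repeatedly chooses a trajectory and a location to measure, using past data and independent randomness. Repeated measurements are allowed. Its *cost* is the expected number of measurements.

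• **Objective.** Let $\Phi$ be the set of bounded measurable functions that are constant on $(-\infty,0]$ and on $[1,\infty)$. For fields with a bounded range, this is only a choice of units. The target is
$$\theta=\mathbb E\int\phi(S_0(A)(x))\,d\mu(x)=\mathbb E\phi(U).$$
We seek the minimax risk
$$R(\phi,N,\epsilon)=\inf\ \sup_{\mathcal P(\epsilon)}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},$$
where the infimum is over procedures of cost at most $N$ throughout $\mathcal P(\epsilon)$. We put $\eta=N^{-1/2}$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $B$.

• **Two measures of difficulty.** The first is
$$\mathcal M(\phi)=\inf_{\phi_1,\phi_2}\Big\{\|\phi-\phi_1-\phi_2\|_1+\eta\|\phi_1'\|_1+\epsilon\|\phi_2'\|_2\Big\}.\tag{1}$$
The norms are taken on $[-1,2]$ and $\phi_1,\phi_2$ are Lipschitz. If $\epsilon=\infty$, we set $\phi_2=0$.

For the second, let $\mathcal Q$ consist of the intervals $Q=[k2^{-j},(k+3)2^{-j})$, with $j\ge0$ and $k\in\mathbb Z$, that meet $[-1,2]$. Such an interval has level $j$, scale $h_Q=2^{-j}$ and center $c_Q$. Let $\mathcal Q_N=\{Q\in\mathcal Q:h_Q\ge\eta\}$, and define
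$$a_Q(\phi)=\min_{\ell\text{ affine}}\frac1{|Q|}\int_Q|\phi-\ell|,$$
$$\Lambda(\phi)=\max\Big\{\sum_{Q\in\mathcal F}a_Q(\phi):\ \mathcal F\subset\mathcal Q_N,\ \sum_{Q\in\mathcal F}|Q|^3\le\epsilon^2\Big\}.\tag{2}$$
We call a family *feasible* if it meets the constraint in (2). Making the operator uninformative within $Q$ uses squared error of order $|Q|^3$. Thus $\Lambda$ measures how much nonlinearity an error of size $\epsilon$ can hide.

## 4 ROPE: Optimal Estimation of Functionals by Re-measurement

We first show that bounded designs have an error floor (§4.1). We then construct ROPE (§4.2), state its optimality (§4.3), and apply re-measurement to DOPE itself (§4.4).

### 4.1 Why a bounded number of measurements per trajectory is problematic

**Proposition 4.1 (Error floor).** Suppose a procedure measures each trajectory at most $K$ times. For every $n$ and every interval $I\subset[0,1]$, its worst-case root mean squared error is at least
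$$\frac13\min\Big(1,\frac{\epsilon^2}{|I|^3}\Big)\min_{\deg p\le K}\int_I|\phi-p|.$$

*Proof.* See Supplement A.1.

For fixed $K$ and $\epsilon\le1$, the floor is at least of order $\epsilon^2$ for every $\phi$ that is not a polynomial on $[0,1]$. For a threshold in $(0,1)$, it is at least of order $\epsilon^{2/3}$.

### 4.2 Debiased estimation via ROPE

**Splitting the functional.** Choose a split as in (1). We discard $\phi-\phi_1-\phi_2$, and estimate $\mathbb E\phi_2(U)$ by averaging $\phi_2(V)$ over unmeasured sites. All measurements go to $f=\phi_1$, which is extended by constants outside $[-1,2]$ as described in Supplement A.3. Put $T=\|f'\|_1$. We may assume $T>0$.

**Localizing.** Let $k$ be a smooth even probability density on $[-\frac12,\frac12]$, and put $f_j=f*2^jk(2^j\cdot)$. Let $\chi$ be a smooth function supported in $[-1,1]$ whose integer translates sum to one. For $Q$ of level $j$, define
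$$d_Q(u)=\chi\big((u-c_Q)/h_Q\big)\,(f_{j+1}-f_j)(u).$$
This function is supported in $Q$, depends only on the restriction of $f$ to $Q$, and is unchanged if an affine function is added to $f$. Writing $a_Q=a_Q(f)$ and differentiating the kernels, we get
$$\|d_Q^{(r)}\|_\infty\lesssim a_Qh_Q^{-r},\qquad r=0,1,2.\tag{3}$$
If $J$ is the finest level in $\mathcal Q_N$, then $\bar f:=f_{J+1}=f_0+\sum_{Q\in\mathcal Q_N}d_Q$.

**Deciding where to trust the operator.** For $Q\in\mathcal Q_N$, set
$$\omega_Q(u)=\Big(1+\frac{|u-c_Q|}{h_Q}\Big)^{-2},\qquad \tau_Q=\int\omega_Q|f'|,\qquad p_Q=\frac{\epsilon^2\tau_Q}{Th_Q^3}.$$
The *distrusted* intervals are $\mathcal D=\{Q:p_Q>1\}$, and the *trusted* intervals are $\mathcal T=\mathcal Q_N\setminus\mathcal D$. With $G=\sum_{Q\in\mathcal T}d_Q$, we have
$$\bar f(U)=f_0(U)+\big[G(V)+G'(V)\Delta\big]+\sum_{Q\in\mathcal T}\big[d_Q(U)-d_Q(V)-d_Q'(V)\Delta\big]+\sum_{Q\in\mathcal D}d_Q(U).\tag{4}$$
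The first bracket is the linearization that DOPE would use for $G$.

**Re-measuring.** Put $b_Q=\max(1,p_Q^{-1/3})$ and
$$\Gamma=T+\sum_{Q\in\mathcal D}a_Q,\qquad q_Q=\frac{a_Qh_Q}{\Gamma\, b_Q^{3/2}}\le1.$$
Supplements A.2 and A.3 construct estimators $Z_0$, $Z_{\rm lin}$ and $Z_Q$. Given the site, they are unbiased for $f_0(U)$, for $G'(V)\Delta$, and for the term of (4) indexed by $Q$. Intervals with $a_Q=0$ are omitted.

**Definition 4.2 (ROPE).** At each site, draw independent $I_Q\sim\mathrm{Bernoulli}(q_Q)$. Using separate measurements for each term, and computing $Z_Q$ only if $I_Q=1$, form the pseudo-outcome
$$\psi=Z_0+G(V)+Z_{\rm lin}+\sum_QI_QZ_Q/q_Q.$$
ROPE averages $\psi$ over independent sites and adds the average of $\phi_2(V)$.

### 4.3 Theoretical properties

**Theorem 4.3 (Minimax risk of every local functional).** For all $\phi\in\Phi$, $N\ge1$ and $\epsilon\in(0,\infty]$,
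$$\boxed{\,R(\phi,N,\epsilon)\ \asymp\ \mathcal M(\phi)+N^{-1/2}\Lambda(\phi).\,}$$
The constants depend only on $B$. ROPE attains the upper bound. The lower bound holds already for standard Gaussian noise, a known input law and fields that are constant in $x$.

*Proof.* See Supplements A.2 and A.3 for the upper bound and A.4 for the lower bound.

The first term comes from shifts of the field that are too small to detect. The second comes from changes in the law of $U$ at many resolutions at once. Their effects on $\theta$ add up, but each measurement is informative about only one resolution.

By Chebyshev's inequality, the theorem also gives finite-sample confidence intervals whose length has this order at any fixed level.

### 4.4 DOPE without the $n^{-1/4}$ condition

Consider now the data of Hess et al. (2026). These are $n$ i.i.d. records $O=(A,K,(X_k,Y_k)_{k\le K})$ from a fixed law, with locations drawn from a design $\mathbb P(\cdot\mid A)$. We assume that the noise variance is at most one and that $\xi_0=d\mu/d\mathbb P(\cdot\mid A)$ is known and bounded. No density bound on $U$ is needed. With $w_g$ the $L^2(\mu)$ gradient of $g$, the DOPE pseudo-outcome is
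$$\tilde\psi(O;S)=g(S(A))+\frac1K\sum_{k=1}^K\xi_0(A)(X_k)\,w_g(S(A))(X_k)\,\big(Y_k-S(A)(X_k)\big).$$

**Theorem 4.4 (Oracle inference at any operator rate).** Suppose $\mathbb E\Delta^2\le\epsilon_n^2$ for a known sequence $\epsilon_n\to0$, and that one of the following holds.

- **(a)** $g$ is local, $\phi\in C^2(\mathbb R)$, and $\phi,\phi',\phi''$ are bounded.
- **(b)** True and predicted fields lie in a set $\{|u|\le C\}$ on which $w_g$ is bounded in supremum norm and Lipschitz in $L^2(\mu)$. From $m$ measurements of one trajectory, one can form $\hat u$ in this set with $\mathbb E\|\hat u-S_0(A)\|_2^4\le Cm^{-4\alpha}$, for some $\alpha\in(\frac14,\frac12]$.

Then, at total extra cost $o(n)$, one can form i.i.d. pseudo-outcomes $\psi_i^*$ with $\mathbb E\psi_i^*=\theta$ exactly and
$$\frac1{\sqrt n}\sum_{i=1}^n(\psi_i^*-\theta)\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{Var}\tilde\psi(O;S_0)\big).$$
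Their sample variance is consistent for the limiting variance.

*Proof.* See Supplement A.5.

In (b), the exponent $1/4$ concerns the recovery of a single field rather than an operator. By standard regression rates, the requirement holds on $[0,1]^d$ for fields in a Hölder ball of order $s>d/2$, with $\alpha=s/(2s+d)$.

## 5 Consequences

**Corollary 5.1.**

1. **Value of the operator.** If $\epsilon\ge N^{-1/2}$, then
$$R(\phi,N,\epsilon)\le R(\phi,N,\infty)\lesssim R(\phi,N,\epsilon)\log(2N).$$
2. **Root-$N$ class.** For any fixed $\epsilon\in(0,\infty]$, we have $R=O(N^{-1/2})$ if and only if $\sum_{Q\in\mathcal Q}a_Q(\phi)<\infty$. This is the local-approximation form of the Besov condition $B^1_{1,1}$. It holds whenever $\phi$ is Lipschitz and $\phi'$ has bounded variation.
3. **Time above a threshold.** For $\phi=\mathbf 1_{(c,\infty)}$ with $0<c<1$, and $\epsilon\le1$,
$$R\asymp N^{-1/2}\log\big(1+\epsilon^{2/3}\sqrt N\big).$$
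4. **Lipschitz costs.** For $\epsilon\le1$, the supremum of $R$ over 1-Lipschitz $\phi\in\Phi$ is of order
$$N^{-1/2}\sqrt{\log(1+\epsilon^2N)}.$$

*Proof.* See Supplement A.6.

• **Limitations.** Theorem 4.3 concerns scalar fields and requires independent repeated measurements at chosen sites. ROPE is tuned with an upper bound on the operator error. Ignoring the operator loses at most a logarithm when $\epsilon\ge N^{-1/2}$, but we do not prove exact adaptation to $\epsilon$. Theorem 4.4 requires a known design. We do not treat input-specific targets and report no experiments.

• **Conclusion.** With boundedly many measurements per trajectory, operator error sets a floor on estimation error. Re-measurement removes that floor, and Theorem 4.3 gives the remaining cost of operator error for every local functional.

## Supplement A: Proofs

We use two standard facts.

- **Duality.** The $L^1(I)$ distance from $\phi$ to a finite-dimensional subspace equals $\int_I\nu\phi$ for some $\nu$ that is orthogonal to the subspace and satisfies $|\nu|\le1$.
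- **Two-point bound.** If two laws of the data have Kullback–Leibler (KL) divergence at most $1/2$ and targets $\theta_0,\theta_1$, then one of them gives root mean squared error at least $|\theta_1-\theta_0|/4$.

### A.1 Bounded designs

Let $\Pi$ be a law of $(V,U)$ satisfying parts 2 and 3 of Assumption 3.1. In the *latent experiment* for $\Pi$, the pairs $(V_i,U_i)$ are i.i.d. from $\Pi$. The inputs are $A_i=(V_i,\zeta_i)$, with $\zeta_i$ independent and uniform on $[0,1)$, and $\hat S(A_i)\equiv V_i$. Measurements on trajectory $i$ are drawn from a law determined by $U_i$, with mean $U_i$ and variance at most one.

**Lemma A.1.** The cost and mean squared error of a procedure in a latent experiment are at most their suprema over $\mathcal P(\epsilon)$.

*Proof.* Let $q(v,\cdot)$ be the conditional quantile function of $U$ given $V=v$. For $t\in[0,1)^{2^k}$, define the constant fields
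$$S_0^t(v,\zeta)\equiv q\big(v,\ (2^k\zeta+t_{\lfloor2^k\zeta\rfloor})\bmod1\big).$$
For every $t$, the resulting pair $(V,U)$ has law exactly $\Pi$. So this instance belongs to $\mathcal P(\epsilon)$ and has the same target.

Now average over uniform $t$. On the event that the $n$ integers $\lfloor2^k\zeta_i\rfloor$ are distinct, the data have the same law as in the latent experiment. These events increase to an event of probability one as $k\to\infty$. Monotone convergence gives both claims. ∎

*Proof of Proposition 4.1.* Let $E=\min_{\deg p\le K}\int_I|\phi-p|$, let $\nu$ be its dual function, and put $\lambda=\min(1,\epsilon^2/|I|^3)$. Draw $V$ uniformly on $[-1,2]$. If $V\in I$, then with probability $\lambda$ draw $U$ from the density $(1\pm\nu)/|I|$ on $I$. In all other cases put $U=V$. For both signs, the density of $U$ is at most $2/3$ and $\mathbb E\Delta^2\le\epsilon^2$.

Let measurements be Bernoulli$(U)$ if $U\in[0,1]$, and noiseless otherwise. The probability of any string of $K$ Bernoulli outcomes is a polynomial in $U$ of degree at most $K$. Hence both signs give the same law of the data. Their targets differ by $2\lambda E/3$, so one of them gives error at least $\lambda E/3$. Apply Lemma A.1. ∎

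### A.2 Building blocks

**The probe.** Fix a site. Let $0<h\le1\le b$, and let $F\in C^2(\mathbb R)$ satisfy $|F^{(r)}|\le h^{-r}$ for $r=0,1,2$. Put $m_i=4^i\lceil bh^{-2}\rceil$ for $i\ge0$.

Using fresh measurements throughout, let the pilot $P_i$ be the median of nine averages of $m_i$ measurements. Let $\bar Y_i$ be one further such average. Let $\ell_i$ be the tangent line of $F$ at $P_i$. For a *plain* probe, put $\ell_{-1}=0$. For a *centered* probe, let $\ell_{-1}$ be the tangent at $V$. Define
$$D_i=(\ell_i-\ell_{i-1})(\bar Y_i),\qquad Z=D_0+\tfrac17\,8^LD_L,$$
where $L$ is independent with $\mathbb P(L=i)=7\cdot8^{-i}$ for $i\ge1$. Only the measurements entering $D_0$ and $D_L$ are taken.

**Lemma A.2.** Put $\Sigma=1$ for a plain probe and $\Sigma=b^{-2}+\Delta^2/h^2$ for a centered probe. Given the site, the cost is $O(bh^{-2})$, and
$$\mathbb EZ=F(U)-\ell_{-1}(U),\qquad \mathbb EZ^2\lesssim\Sigma.$$
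Suppose also that $F$ is supported in $Q$, that $h=h_Q$, and that either the probe is plain or $V\notin Q$. Then $\mathbb EZ^2\lesssim\Sigma\,\omega_Q(U)^2$.

*Proof.* The cost is of order $\sum_i8^{-i}m_i\lesssim bh^{-2}$.

Put $e_i=(|P_i-U|+m_i^{-1/2})/h$ and $e_{-1}=0$. The median can deviate by more than $tm_i^{-1/2}$ only if five of the nine averages do. By Chebyshev's inequality, this has probability at most $\binom95t^{-10}$. Therefore
$$(\mathbb Ee_i^8)^{1/8}\lesssim2^{-i}b^{-1/2}.\tag{5}$$
If $\ell,\tilde\ell$ are the tangents at $p,\tilde p$ and $z=|p-\tilde p|/h$, the derivative bounds give
$$|(\ell-\tilde\ell)(y)|\le2\min(z,1)\big(z+|y-p|/h\big).$$
Given the pilots, $\mathbb E(\bar Y_i-P_i)^2\le h^2e_i^2$. It follows that
$$\mathbb E[D_i^2\mid\text{pilots}]\lesssim\begin{cases}(e_i+e_{i-1})^4,&i\ge1,\\ e_0^4+\Delta^2/h^2,&i=0,\text{ centered},\\ 1+e_0^2,&i=0,\text{ plain}.\end{cases}\tag{6}$$
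For the middle line, use $z\le e_0+|\Delta|/h$ and consider which summand is larger. For the last line, use $|\ell_0(y)|\le1+|y-P_0|/h$.

By (5) and (6), $\mathbb EZ^2\lesssim\Sigma+\sum_i8^i16^{-i}b^{-2}\lesssim\Sigma$. The series $\mathbb EZ=\sum_i\mathbb E(\ell_i-\ell_{i-1})(U)$ converges absolutely and telescopes. Since $|\ell_i(U)-F(U)|\le e_i^2$, its sum is $F(U)-\ell_{-1}(U)$.

Under the additional conditions, $\ell_{-1}=0$, so $D_i=0$ unless one of its pilots lies in $Q$. On that event, $|U-c_Q|/h\le\frac32+e_i+e_{i-1}$. We may thus multiply the right side of (6) by a constant times $(1+e_i+e_{i-1})^4\omega_Q(U)^2$. The Cauchy–Schwarz inequality and (5) give the last claim. ∎

**The screen.** Probes are expensive, so we first remove most sites whose value is far from $Q$. Let $Q$ have level $j$. At each stage $i=0,\dots,j$, average $n_i=\lceil4^i2^{(j-i)/2}\rceil$ fresh measurements.

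- If the average is within $2^{1-i}$ of $c_Q$, call the stage a *hit* and set $W_i=1$.
- Otherwise set $W_i=4$ with probability $1/4$, and $W_i=0$ with probability $3/4$.

Stop at the first zero, and put $W=\prod_iW_i$.

**Lemma A.3.** Given the site, $\mathbb EW=1$ and $\mathbb EW^2\lesssim1/\omega_Q(U)$. Averaged over sites, $\mathbb P(W\ne0)\lesssim h_Q$ and the cost is $O(1/h_Q)$.

*Proof.* Condition on the site, and put $\rho=|U-c_Q|$. The $W_i$ are independent with mean one, and $\mathbb EW_i^2=1+3\mathbb P(\text{no hit})$.

If $2^{-i}\ge\rho$, Chebyshev's inequality bounds the probability of no hit by $2^{-(j-i)/2}$. Together these stages contribute a bounded factor to $\mathbb EW^2$. There are at most $1+\log_2^+(\rho/h_Q)$ other stages, and each contributes at most $4$. This proves the moment bounds.

If $2^i\rho\ge4$, a hit requires an error of at least $\rho/2$. Hence
$$\mathbb P(W_i\ne0)\le\tfrac14\big(1+16(2^i\rho)^{-2}\big).$$
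The factors in parentheses have a bounded product. At least $\min(i+1,\log_2(2^i\rho)-2)$ of the stages $0,\dots,i$ are of this kind. So the site passes stage $i$ with probability $\lesssim(1+2^i\rho)^{-2}+4^{-i}$.

By the density bound, this averages to $O(2^{-i})$. The cost is therefore $\lesssim\sum_{i\le j}n_i2^{-i}\lesssim2^j$. ∎

**The trust rule.** For $Q\in\mathcal T$, define
$$\gamma_Q=h_Q^{-3}\,\mathbb E\big[\Delta^2(\omega_Q(U)+\omega_Q(V))\big],\qquad \kappa_Q=a_Q\big(b_Q^{-1/2}+b_Q^{3/2}\gamma_Q\big).$$

**Lemma A.4.** We have
$$\sum_{Q\in\mathcal T}\kappa_Q\lesssim T,\qquad \|G'\|_\infty\lesssim T/\epsilon^2,\qquad \Gamma\lesssim T+\Lambda(f).$$

*Proof.* If $\epsilon=\infty$, then $\mathcal T$ is empty and the claims are immediate. Otherwise, we first show that
$$\sup_x\sum_{Q\in\mathcal Q_N}\omega_Q(x)\min(p_Q,1/p_Q)^{1/6}\lesssim1.\tag{7}$$
Define
$$p(x,h)=\frac{\epsilon^2}{Th}\int\frac{|f'(u)|\,du}{(h+|u-x|)^2}.$$
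Then $p_Q=p(c_Q,h_Q)$, and the triangle inequality gives $\omega_Q(x)\le p_Q/p(x,h_Q)\le1/\omega_Q(x)$. The sum in (7) is thus at most
$$\sum_j\min\big(p(x,2^{-j}),1/p(x,2^{-j})\big)^{1/6}\sum_{Q\text{ of level }j}\omega_Q(x)^{5/6}.$$
The inner sum is bounded. Since $p(x,h/2)\ge2p(x,h)$, the outer sum is dominated by two geometric series. This proves (7). Integrating (7) against $|f'|$ gives
$$\sum_{Q\in\mathcal Q_N}\tau_Q\min(p_Q,1/p_Q)^{1/6}\lesssim T.\tag{8}$$

*Trusted intervals.* We have $a_Q\le\int_Q|f'|\lesssim\tau_Q$ and $b_Q^{-1/2}=p_Q^{1/6}$. So (8) gives $\sum_{\mathcal T}a_Qb_Q^{-1/2}\lesssim T$. Moreover, $a_Qb_Q^{3/2}h_Q^{-3}\lesssim(T/\epsilon^2)p_Q^{1/2}$, so (7) gives
$$\sup_x\sum_{Q\in\mathcal T}a_Qb_Q^{3/2}h_Q^{-3}\omega_Q(x)\lesssim T/\epsilon^2.\tag{9}$$
Evaluate the sum at $U$ and at $V$, multiply by $\Delta^2$ and take expectations. This yields $\sum_{\mathcal T}a_Qb_Q^{3/2}\gamma_Q\lesssim T$, which proves the first claim. The second follows from (3) and (9), since $h_Q\le1\le b_Q$.

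*Distrusted intervals.* By (8),
$$\sum_{Q\in\mathcal D}|Q|^3=\frac{27\epsilon^2}{T}\sum_{Q\in\mathcal D}\frac{\tau_Q}{p_Q}\le C\epsilon^2.$$
At most $C$ of these intervals have $|Q|^3>\epsilon^2$, and each has $a_Q\le T$. The others can be packed greedily into at most $2C+1$ feasible families. This proves the third claim. ∎

### A.3 Upper bound in Theorem 4.3

**Step 1: The terms indexed by $Q$.** By (3), a constant multiple of $d_Q/a_Q$ meets the conditions of the probe. We probe it with $h=h_Q$ and $b=b_Q$, and undo the scaling to obtain $Z$.

- For $Q\in\mathcal D$, run the screen, then a plain probe if $W\ne0$.
- For $Q\in\mathcal T$, do the same with a centered probe. If $V\in Q$, skip the screen and put $W=1$.

Then $Z_Q=WZ$ is conditionally unbiased for its term in (4). For trusted $Q$, splitting according to whether $|\Delta|\le h_Q$ gives
$$\mathbb P(V\in Q)\lesssim h_Q(1+\gamma_Q).\tag{10}$$
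Also, $\mathbb E\omega_Q(U)\lesssim h_Q$. Lemmas A.2 and A.3 therefore give the following bounds, up to constants.

| Interval | $\mathbb EZ_Q^2$ | Cost of $Z_Q$ |
|---|---|---|
| $Q\in\mathcal D$ | $a_Q^2h_Q$ | $1/h_Q$ |
| $Q\in\mathcal T$ | $a_Q^2h_Q(b_Q^{-2}+\gamma_Q)$ | $b_Q(1+\gamma_Q)/h_Q$ |

By the choice of $q_Q$ and Lemma A.4,
$$\sum_Q\Big(\frac{\mathbb EZ_Q^2}{\Gamma^2q_Q}+q_Q\operatorname{cost}(Z_Q)\Big)\lesssim\frac1\Gamma\Big(\sum_{\mathcal D}a_Q+\sum_{\mathcal T}\kappa_Q\Big)\lesssim1.$$

**Step 2: The linear term.** Since $G=\bar f-f_0-\sum_{\mathcal D}d_Q$, (3) gives $\|G'\|_1\lesssim\Gamma$. Hence $\mathbb E|G'(U)|\lesssim\Gamma$. For trusted $Q$,
$$|d_Q'(V)-d_Q'(U)|\lesssim\frac{a_Q}{h_Q}\cdot\frac{|\Delta|}{h_Q}\,\mathbf 1\{U\in Q\text{ or }V\in Q\}.$$
By (10) and the inequality $|\Delta|/h_Q\le b_Q^{-1/2}+b_Q^{1/2}\Delta^2/h_Q^2$, the right side has expectation $\lesssim\kappa_Q$. Summing over $Q$ gives $\mathbb E|G'(V)|\lesssim\Gamma$.

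Put $t=|G'(V)|/\Gamma$. With probability $\min(t,1)$, average $\lceil t\rceil$ measurements to obtain $\bar Y$ and set
$$Z_{\rm lin}=G'(V)(\bar Y-V)/\min(t,1).$$
Otherwise set $Z_{\rm lin}=0$. The cost is at most $2\mathbb Et\lesssim1$. The conditional variance is at most $\Gamma|G'(V)|(1+\Delta^2)$. Its mean is $\lesssim\Gamma^2$, using the second claim of Lemma A.4 for the term with $\Delta^2$.

**Step 3: Estimating $\mathbb Ef(U)$.** The function $f_0-f_0(0)$ and its first two derivatives are $O(T)$. A plain probe with $h=b=1$ therefore gives $Z_0$ with cost $O(1)$ and conditional variance $O(T^2)$.

Given the site, the terms of $\psi$ are independent and $\mathbb E[\psi\mid A,X]=\bar f(U)$. The oscillation of $\bar f$ is at most $T$. Thus $\operatorname{Var}\psi\lesssim\Gamma^2$, and the cost of $\psi$ is at most a constant $C$. The bias is at most $B\|f-\bar f\|_1\le B\eta T$.

Averaging over $\lfloor N/C\rfloor$ sites gives root mean squared error
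$$\lesssim\eta\Gamma\lesssim\eta\big(T+\Lambda(f)\big).\tag{11}$$
If $N<C$, the constant estimate $f(0)$ satisfies the same bound.

**Step 4: General $\phi$.** Take any split in (1), let $E$ be its objective value, and put $\phi_0=\phi-\phi_1-\phi_2$. There are points $x_-\in[-1,0]$ and $x_+\in[1,2]$ with $|\phi_0(x_\pm)|\le E$. Replace $\phi_1,\phi_2$ by their constant extensions outside $[x_-,x_+]$, and update $\phi_0$. Then $\mathbb E|\phi_0(U)|\lesssim E$ and $\int_{-4}^5|\phi_0|\lesssim E$.

Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. Then
$$\mathbb E|\phi_2(U)-\phi_2(V)|\le\mathbb E\big[|\Delta|\,\mathsf M\phi_2'(U)\big]\lesssim\epsilon\|\phi_2'\|_2\le E.$$
Averaging $\phi_2(V)$ over $\lceil\epsilon^{-2}\rceil$ free sites adds error $O(E)$.

It remains to compare $\Lambda(\phi_1)$ with $\Lambda(\phi)$. Each point lies in at most three intervals per level. Hence $\Lambda(\phi_0)\lesssim\sum_{j\le J}2^jE\lesssim E/\eta$. Since $a_Q(\phi_2)\le|Q|^{1/2}\|\phi_2'\|_{L^2(Q)}$, the Cauchy–Schwarz inequality gives
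$$\Lambda(\phi_2)\le\epsilon\Big(\sum_{Q\in\mathcal Q_N}|Q|^{-2}\|\phi_2'\|_{L^2(Q)}^2\Big)^{1/2}\lesssim\frac{\epsilon\|\phi_2'\|_2}{\eta}.\tag{12}$$
Because $\Lambda$ is a seminorm, $\eta\Lambda(\phi_1)\lesssim\eta\Lambda(\phi)+E$. Together with (11), this gives $R\lesssim E+\eta\Lambda(\phi)$. Take the infimum over splits. ∎

### A.4 Lower bound in Theorem 4.3

Throughout this subsection the noise is standard Gaussian. Call a Lipschitz function $H$ on $[-1,2]$ *admissible* if it vanishes at both endpoints and
$$\|H'\|_\infty\le1,\qquad\|H\|_\infty\le\eta,\qquad\|H\|_2\le\epsilon.$$

**Lemma A.5.** $\mathcal M(\phi)=\max\{\int\phi H':H\text{ admissible}\}$.

*Proof.* Integration by parts shows that $\int\phi H'\le\mathcal M(\phi)$ for admissible $H$.

Conversely, $\mathcal M$ is a seminorm dominated by the $L^1$ norm. By the Hahn–Banach theorem, there is $\nu$ with $|\nu|\le1$, $\int\nu\phi=\mathcal M(\phi)$ and $|\int\nu v|\le\mathcal M(v)$ for all $v\in L^1$. For Lipschitz $v$, the last bound is at most $\min(\eta\|v'\|_1,\epsilon\|v'\|_2)$.

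Put $H(u)=\int_{-1}^u\nu$. Taking $v=1$ gives $H(2)=0$. The identity $\int\nu v=-\int Hv'$ then gives the two remaining norm bounds. ∎

**Step 1: The term $\mathcal M$.** Let $H$ attain the maximum, and let $V$ be uniform on $[-1,2]$. Under the null, put $U=V$. Under the alternative, let $U$ solve $U+H(U)/2=V$. Then $U$ has density $(1+H'/2)/3$, and
$$|\Delta|\le\eta/2,\qquad\mathbb E\Delta^2\le\epsilon^2.$$
The targets differ by $\mathcal M(\phi)/6$. Each measurement adds at most $\eta^2/8$ to the KL divergence, so the total is at most $1/8$. Hence $R\gtrsim\mathcal M(\phi)$.

**Step 2: Two laws for the term $\Lambda$.** Sort the intervals $[k2^{-j},(k+3)2^{-j})$ into three classes by $(-1)^jk\bmod3$. Within a class, each level partitions the line, and both halves of an interval belong to the same class. So two intervals of one class are nested or disjoint. We can therefore choose a feasible family $\mathcal F$ with this property and with $\sum_{\mathcal F}a_Q(\phi)\ge\Lambda(\phi)/3$.

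By duality, choose $\nu_Q$ supported on $Q$ and orthogonal to affine functions, with $|\nu_Q|\le1/|Q|$ and $\int\nu_Q\phi=a_Q(\phi)$. For a small constant $c_0\le1/2$, put
$$\nu=c_0\eta\sum_{Q\in\mathcal F}\nu_Q.$$
Summing over the scales $h_Q\ge\eta$ gives $|\nu|\le1/2$.

Let $V$ be uniform on $[-4,5]$. If $V$ lies in a maximal interval $I$ of $\mathcal F$, draw $U$ on $I$ with density $1/|I|$ under $\Pi_0$ and $(1+\nu)/|I|$ under $\Pi_1$. Otherwise put $U=V$.

Under both laws, the density of $U$ is at most $1/6$ and $\mathbb E\Delta^2\le\sum_I|I|^3\le\epsilon^2$. The targets differ by at least $c_0\eta\Lambda(\phi)/27$. By Lemma A.1, it suffices to bound the KL divergence between the two latent experiments.

**Step 3: A covariance bound.** Let $I$ be maximal in $\mathcal F$, let $t\ge1$ and $y\in\mathbb R$, and let $\pi(u)\propto e^{-t(u-y)^2/2}$ be a density on $I$. We claim that
$$|\operatorname{Cov}_\pi(\nu(U),U)|\lesssim c_0\eta,\quad\text{uniformly in }I,t,y.\tag{13}$$

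Let $u_*$ be the point of the closure of $I$ nearest to $y$. Put
$$\delta=|y-u_*|,\qquad r=\min\big(|I|,\,t^{-1/2},\,(t\delta)^{-1}\big),\qquad z=|u-u_*|/r.$$
On $I$, the density is proportional to $\exp(-\alpha_1z-\alpha_2z^2/2)$, where $\alpha_1=t\delta r\le1$ and $\alpha_2=tr^2\le1$. Either $z\le1$ throughout $I$, or $\max(\alpha_1,\alpha_2)=1$. In both cases $\alpha_1z+\alpha_2z^2/2\ge z-1$.

The set $\{u\in I:z\le1\}$ has length at least $r$, so the normalizing integral is $\gtrsim r$. Consequently, on $I$,
$$|\pi^{(k)}(u)|\lesssim r^{-1-k}(1+z)^ke^{-z},\qquad k=0,1,2.$$
The mean $\bar u$ of $\pi$ is thus within $O(r)$ of $u_*$. The function $\Xi(u)=(u-\bar u)\pi(u)$ then satisfies
$$\int_I|\Xi|\lesssim r,\qquad\int_I|\Xi''|\lesssim1/r.$$
For $Q\subset I$, the size bound on $\nu_Q$ and its orthogonality to affine functions give
$$\Big|\int\nu_Q\Xi\Big|\le\min\Big(\frac1{|Q|}\int_Q|\Xi|,\ |Q|\int_Q|\Xi''|\Big).$$
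The intervals of $\mathcal F$ at one scale $h$ are disjoint, so together they contribute $\lesssim\min(r/h,h/r)$. The sum of this over dyadic $h$ is bounded. Since the covariance equals $\int_I\nu\,\Xi$, (13) follows.

**Step 4: Adaptive sampling.** The sampling rule contributes the same factor to both likelihoods. The likelihood ratio of any history is therefore $\prod_iL_i$, where
$$L_i=1+\mathbb E_0[\nu(U_i)\mid\text{history}]\in[\tfrac12,\tfrac32].$$
Initially every $L_i$ equals one. It remains one if $V_i$ lies in no maximal interval.

Suppose $V_i\in I$. After $t$ measurements on trajectory $i$ with sum $s$, the posterior of $U_i$ under $\Pi_0$ is proportional to $e^{us-tu^2/2}$ on $I$. Hence $\partial L_i/\partial s$ is the covariance in (13).

Suppose trajectory $i$ is measured next. The updated value $L_i'$ has conditional mean $L_i$ under $\Pi_0$. It is an $O(c_0\eta)$-Lipschitz function of the new measurement, whose conditional variance is at most $1+|I|^2\le10$. Now use
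$$\log\frac{L_i}{L_i'}\le\frac{L_i-L_i'}{L_i}+\frac{(L_i-L_i')^2}{L_iL_i'}.$$
The first term has conditional mean zero, so the measurement adds $O(c_0^2\eta^2)$ to the KL divergence.

The log likelihood ratio is bounded because $n$ is finite, so we may sum up to the stopping time. The total is $O(c_0^2\eta^2N)=O(c_0^2)$. This is at most $1/2$ for a small absolute $c_0$. The two-point bound gives $R\gtrsim\eta\Lambda(\phi)$. ∎

### A.5 Proof of Theorem 4.4

Constants here may depend on the bounds in the theorem. Write $u=S_0(A)$ and $\hat u_{-1}=\hat S(A)$. Given $A$, the mean of $\tilde\psi(O;\hat S)$ is $g(u)-\mathcal R$, where
$$\mathcal R=g(u)-g(\hat u_{-1})-\langle w_g(\hat u_{-1}),u-\hat u_{-1}\rangle.$$
In case (a), put $\alpha=1/2$. In both cases, put $\lambda=(1+4\alpha)/2$, so that $1<\lambda<4\alpha\le2$.

**Step 1: An unbiased estimate of the remainder.** For each integer $m\ge1$, we construct $Z$ with cost $O(m)$ such that
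$$\mathbb E[Z\mid A]=\mathcal R,\qquad\mathbb EZ^2\lesssim m^{-4\alpha}+\epsilon_n^2.\tag{14}$$

In case (a), draw $X\sim\mu$ and apply the centered probe to a constant multiple of $\phi$, with $h=1$ and $b=m$.

In case (b), let $\hat u_i$ be an estimate of $u$ from $m_i=4^im$ fresh measurements, for $i\ge0$. For $i\ge-1$, put
$$w_i=w_g(\hat u_i),\qquad\ell_i(v)=g(\hat u_i)+\langle w_i,v-\hat u_i\rangle,\qquad e_i=\|\hat u_i-u\|_2.$$
Using $m_i$ further measurements from the design, define
$$D_i=(\ell_i-\ell_{i-1})(\hat u_i)+\frac1{m_i}\sum_{k=1}^{m_i}\xi_0(A)(X_k)\,(w_i-w_{i-1})(X_k)\,\big(Y_k-\hat u_i(X_k)\big).$$
Given $A$ and the estimates, $D_i$ has mean $(\ell_i-\ell_{i-1})(u)=O(e_i^2+e_{i-1}^2)$ and variance $O((e_i+e_{i-1})^2/m_i)$. Hence $\mathbb ED_i^2\lesssim m_i^{-4\alpha}$ for $i\ge1$. Since $e_{-1}$ is bounded, $\mathbb ED_0^2\lesssim m^{-4\alpha}+\epsilon_n^2$.

Draw $L\ge1$ with probabilities $\pi_i\propto4^{-i\lambda}$, and put $Z=D_0+D_L/\pi_L$. The cost series converges because $\lambda>1$. The second-moment series converges because $\lambda<4\alpha$. The means telescope to $\mathcal R$. This proves (14).

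**Step 2: Re-measuring a vanishing fraction.** Take $m=\lceil1/\epsilon_n\rceil$ and independent $I_i\sim\mathrm{Bernoulli}(m^{-\lambda})$. Set
$$\psi_i^*=\tilde\psi(O_i;\hat S)+m^\lambda I_iZ_i.$$
Then $\mathbb E\psi_i^*=\theta$, and the extra cost is $O(nm^{1-\lambda})=o(n)$. The added term has second moment $\lesssim m^{\lambda-4\alpha}+m^\lambda\epsilon_n^2\to0$.

Jensen's inequality over $k$, together with the bounds on $\xi_0$ and $w_g$, gives $\mathbb E(\tilde\psi(O;\hat S)-\tilde\psi(O;S_0))^2\lesssim\epsilon_n^2$. Thus the i.i.d. differences $\psi_i^*-\tilde\psi(O_i;S_0)$ have mean zero and second moment $o(1)$. Their sum divided by $\sqrt n$ and their empirical mean square both tend to zero in probability. The central limit theorem and the law of large numbers for $\tilde\psi(O_i;S_0)$ complete the proof. ∎

### A.6 Proof of Corollary 5.1

Each level contains $O(1/h)$ intervals of scale $h$. So, for a small absolute constant $c_1$,
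$$\{Q\in\mathcal Q_N:h_Q\le c_1\epsilon\}\ \text{is feasible}.\tag{15}$$

**Part 1.** The first inequality holds because $\mathcal P(\epsilon)\subset\mathcal P(\infty)$. If $\epsilon\ge\eta$, then $\eta\|\phi_2'\|_1\le\sqrt3\,\epsilon\|\phi_2'\|_2$. So $\mathcal M$ is comparable to its value at $\epsilon=\infty$. At $\epsilon=\infty$, take a split of value $E$ as in Step 4 of A.3. Then $\eta\Lambda(\phi_0)\lesssim E$ and $\Lambda(\phi_1)\le3(J+1)\|\phi_1'\|_1$. Hence $R(\phi,N,\infty)\lesssim\mathcal M\log(2N)$.

**Part 2.** If $R=O(\eta)$, then $\Lambda$ is bounded in $N$. By (15), the series $\sum_Qa_Q$ converges, since only finitely many intervals have $h_Q>c_1\epsilon$.

Conversely, suppose that the series converges. Then $\Lambda$ is bounded. Bound (3) also holds with $\phi$ in place of $f$. So all mollifications of $\phi$ have variation $\lesssim\|\phi\|_\infty+\sum_Qa_Q$. They converge to $\phi$ in $L^1[-1,2]$, which gives $\mathcal M=O(\eta)$.

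If $\phi'$ has bounded variation, then $a_Q\le|Q|\,|\phi''|(Q)$, which is summable.

**Part 3.** Put $\rho=\min(\eta,\epsilon^{2/3})$. Replace the jump by a linear ramp, used as $\phi_1$ with width $\eta$ or as $\phi_2$ with width $\epsilon^{2/3}$. This gives $\mathcal M\lesssim\rho$. The admissible function $H(u)=-(\rho-|u-c|)_+$ gives $\mathcal M\ge\rho$.

At each level, at most three intervals have $a_Q\ne0$, and each has $a_Q\le1$. The interval whose middle third contains $c$ has $a_Q\gtrsim1$. Taking these intervals at all scales up to $\epsilon^{2/3}/4$ gives a feasible family. Therefore
$$\#\{j:\eta\le2^{-j}\le\epsilon^{2/3}/4\}\lesssim\Lambda\le3\,\#\{j:\eta\le2^{-j}\le\epsilon^{2/3}\}.$$
It follows that $\mathcal M+\eta\Lambda\asymp\eta\log(1+\epsilon^{2/3}/\eta)$.

**Part 4.** If $\epsilon<\eta$, the choice $\phi_2=\phi$ and (12) give $R\lesssim\epsilon$. If $\epsilon\ge\eta$, the choice $\phi_1=\phi$ gives $\mathcal M\lesssim\eta$. Separating the scales below and above $\epsilon$ shows that every feasible family has $\sum_Qh_Q\lesssim1+\log(\epsilon/\eta)$. Dorronsoro's (1985) inequality, in dyadic form, states that
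$$\sum_Qa_Q(\phi)^2/h_Q\lesssim\|\phi'\|_2^2.$$
The Cauchy–Schwarz inequality now gives $\Lambda\lesssim\sqrt{1+\log(\epsilon/\eta)}$, which proves the upper bound.

For the lower bound, first take $\phi(u)=u$ on $[0,1]$. A tent function of height $\min(\eta,\epsilon)/2$ on $[0,1]$ is admissible, so $\mathcal M\gtrsim\min(\eta,\epsilon)$. This settles the case of bounded $\epsilon/\eta$.

Otherwise, let $s(u)=\sum_j\sin(2\pi2^ju)$, summed over the $L\asymp\log(\epsilon/\eta)$ levels with $\eta\le2^{-j}\le c_1\epsilon$. Take $\phi'=\operatorname{sign}s$ on $[0,1]$. Since $\int_0^1s^2=L/2$ and $\int_0^1s^4\lesssim L^2$, Hölder's inequality gives $\int_0^1\phi's=\|s\|_1\gtrsim\sqrt L$.

Let $I\subset[0,1]$ be a dyadic interval of length $h$, and let $Q$ be its concentric triple. Integration by parts gives
$$\int_I\phi'(u)\sin(2\pi u/h)\,du=-\frac{2\pi}h\int_I\phi(u)\cos(2\pi u/h)\,du\lesssim a_Q(\phi),$$
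because the cosine is orthogonal to affine functions on $I$. Summing over $I$ and over the $L$ levels, and using (15), gives $\Lambda\gtrsim\sqrt L$. ∎
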